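\documentclass{llncs}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\pll}{\mathbin{\|}}
\newcommand{\etest}{?\!\!?}
\newcommand{\sem}[1]{\llbracket #1 \rrbracket}
\newcommand{\tuple}[1]{\langle #1 \rangle}
\newcommand{\run}[2]{\xrightarrow{\,#1\,}_{#2}}
\newcommand{\DlpaPll}{\ensuremath{\mathsf{DL\text{-}PA}^{\|}}}
\newcommand{\RX}{\ensuremath{\mathsf{RX}}}
\newcommand{\Rd}{\mathsf{Rd}}
\newcommand{\Wr}{\mathsf{Wr}}
\newcommand{\modl}{\mathsf{m}}
\newcommand{\outp}{\mathsf{out}}
\newcommand{\logw}{\mathsf{log}}

\title{Separating Parallel Composition of Local Programs Has No Recursive Axiomatisation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Boudou, Herzig and Troquard added a separating parallel composition to dynamic logic of propositional assignments and showed that it is commutative and associative.
We determine how far this list of laws can be extended, for programs that have boolean tests and do not change permissions.
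If tests may inspect unreadable variables, the laws are those of bi-Kleene algebra and are decidable.
For local programs, whose tests may not, the laws are $\Pi^0_1$-complete, already with a single program variable and a fixed left-hand side.
The same construction shows that Kleene algebra with the reverse exchange law is undecidable and incomplete for local programs.
Decidability returns when every parallel composition on the left-hand side has a star-free argument.
\end{abstract}

\section{Introduction}

The algebraic laws of parallel composition depend on what concurrent programs are taken to be.
Three settings are relevant here, all with sequential but without parallel iteration.
When programs are sets of partial orders, the laws are those of bi-Kleene algebra, as Laurence and Struth proved~\cite{LS14}.
When every interleaving also counts as a parallel execution, one obtains the concurrent Kleene algebra of Hoare et al.~\cite{HMSW11}, which adds the exchange law
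$(x \pll x');(y \pll y') \leq (x;y) \pll (x';y')$.
That theory is decidable~\cite{BPS17} and its axioms are complete~\cite{KBSZ18}.
When programs are relations on states that can be split, Dang and M\"oller found that exchange fails, while its converse holds under mild conditions~\cite{DM14}.
We know of no completeness or decidability result for this \emph{reverse exchange} law.

The logic \DlpaPll{} of Boudou, Herzig and Troquard~\cite{BHT21} is a concrete instance of the third setting.
It extends dynamic logic of propositional assignments~\cite{BHT13} by read and write permissions and by an operator $\pll$ that divides these permissions between two threads.
Its authors give reduction axioms and a PSPACE decision procedure, both of which work on fully specified programs.
They also establish two laws that hold whatever the programs are: $\pll$ is commutative and associative.
We ask whether this list can be completed, in the way Kozen's axioms~\cite{Koz94} complete the laws of sequence, choice and iteration.

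The answer depends on the tests.
The \emph{exogenous} test $\varphi?$ ignores permissions, whereas the \emph{endogenous} test $\varphi\etest$ succeeds only if the readable variables guarantee~$\varphi$.
In~\cite{BHT21} the former is retained for the sake of the axiomatisation and the latter is recommended for parallel programs.
Call a program \emph{plain} if its tests are boolean and it contains no instruction that changes permissions.
Call it \emph{local} if, in addition, all its tests are endogenous.
We prove the following.
\begin{enumerate}
\item
The laws of plain programs are exactly those of bi-Kleene algebra.
For these programs, commutativity and associativity need only be supplemented by unit and distribution laws.
\item
Local programs also satisfy reverse exchange, and we characterise their laws by extensions of partial orders.
Finitely many equations prove all the laws $s \leq t$ in which $s$ is star-free.
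\item
The set of all laws of local programs is $\Pi^0_1$-complete, so no recursively enumerable calculus is sound and complete for it.
Every sound calculus that proves all consequences of those finitely many equations is undecidable.
Both statements hold already for laws $S \leq t$ in \emph{one} program variable, with $S$ fixed.
\item
The laws $s \leq t$ of local programs are decidable when no parallel composition in $s$ has a star in both arguments.
\end{enumerate}

The third item is the main result.
With several variables, two looping threads behave like the two tapes of an automaton, which is a classical source of undecidability~\cite{FR68,Kuz23,AZG25}.
With one variable, nothing in an execution records which thread an action belongs to, and an action of one thread can stand in for an action of the other.
We overcome this by a code that stores both the data and the identity of the thread in the number of actions that run side by side.

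Sections~\ref{sec:models} and~\ref{sec:laws} introduce programs and laws.
Section~\ref{sec:char} characterises the valid laws, Section~\ref{sec:undec} proves the lower bound, and Section~\ref{sec:dec} treats the decidable case.
Section~\ref{sec:conclusion} compares the results with earlier work.
The correctness of the one-variable code is proved in the appendix.

\section{Models and Programs}\label{sec:models}

We recall the semantics of~\cite{BHT21}.
Let $\mathbb P$ be a countably infinite set of propositional variables.
A model $\modl = \tuple{\Rd,\Wr,V}$ consists of the sets of readable, writable and true variables, with $\Wr \subseteq \Rd$.
A program $\pi$ denotes a relation $\sem{\pi}$ on models.
Plain programs are given by the grammar
\[
\pi ::= {+}p \mid {-}p \mid \varphi? \mid \varphi\etest \mid \pi;\pi \mid \pi \cup \pi \mid \pi^* \mid \pi \pll \pi ,
\]
where $\varphi$ is boolean.
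Local programs are those without $\varphi?$.
The full language also has modal formulas in tests and instructions that modify $\Rd$ and $\Wr$.

The assignments ${+}p$ and ${-}p$ require $p \in \Wr$ and set $p$ to true and to false.
Tests leave the model unchanged.
The test $\varphi?$ requires that $\varphi$ holds.
The test $\varphi\etest$ requires that $\varphi$ holds in every model with the same permissions and the same values on $\Rd$.
Sequence, choice and star are composition, union and reflexive transitive closure.

To execute $\pi_1 \pll \pi_2$ one chooses models $\tuple{\Rd_i,\Wr_i,V}$, for $i=1,2$, such that
\[
\Rd = \Rd_1 \cup \Rd_2, \qquad \Wr = \Wr_1 \cup \Wr_2, \qquad \Wr_1 \cap \Rd_2 = \Wr_2 \cap \Rd_1 = \emptyset .
\]
Each $\pi_i$ must lead from its model to some $\tuple{\Rd_i,\Wr_i,V_i}$ such that $V_i$ agrees with $V$ outside $\Wr_i$.
The result is $\tuple{\Rd,\Wr,V'}$, where $V'$ agrees with $V_i$ on $\Wr_i$ and with $V$ elsewhere.

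Plain programs preserve permissions and modify only writable variables, which allows a lighter notation.
Fix $W \subseteq \mathbb P$ and write
\[
V \run{\pi}{R} V' \quad\text{for}\quad \tuple{R, W \cap R, V} \; \sem{\pi} \; \tuple{R, W \cap R, V'} .
\]
Every split satisfies $\Wr_i = \Wr \cap \Rd_i$.
Hence $V \run{\pi_1 \pll \pi_2}{R} V'$ holds iff there are $R_1,R_2,V_1,V_2$ with
\[
R = R_1 \cup R_2, \qquad R_1 \cap R_2 \cap W = \emptyset, \qquad V \run{\pi_i}{R_i} V_i \quad (i=1,2),
\]
such that $V'$ agrees with $V_i$ on $W \cap R_i$ and with $V$ elsewhere.
We call $V'$ the \emph{merge} of $V_1$ and $V_2$.

\begin{lemma}\label{lem:frame}
Let $\pi$ be plain and let $V \run{\pi}{R} V'$.
\begin{enumerate}
\item If $R \subseteq \hat R$ then $V \run{\pi}{\hat R} V'$.
\item If $\pi$ is local and $U$ agrees with $V$ on $R$, then $U \run{\pi}{R} U'$, where $U'$ agrees with $V'$ on $R$ and with $U$ elsewhere.
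\end{enumerate}
\end{lemma}
\begin{proof}
Both claims hold for the atomic programs concerned, and both are preserved by sequence, choice and star.
Consider an execution of $\pi_1 \pll \pi_2$ with $R_i$ and $V_i$ as above.

For the first claim, add $\hat R \setminus R$ to $R_1$.
This does not change $R_1 \cap R_2$, and by induction $\pi_1$ still leads to $V_1$.
The merge is unchanged because $V_1$ agrees with $V$ on the added variables.

For the second claim, keep the split.
By induction $\pi_i$ leads from $U$ to a valuation that agrees with $V_i$ on $R_i$.
The merge of these two valuations agrees with $V'$ on $W \cap R$ and with $U$ elsewhere.
It equals $U'$ because $U$, $V$ and $V'$ agree on $R \setminus W$.
\qed
\end{proof}

\section{Laws and Pomsets}\label{sec:laws}

\emph{Terms} are built from program variables $x,y,\ldots$ by the grammar
\[
t ::= x \mid 0 \mid 1 \mid t;t \mid t \cup t \mid t^* \mid t \pll t .
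\]
A substitution $\theta$ of programs for program variables turns $t$ into a program $\theta(t)$, with $\theta(0) = \bot\etest$ and $\theta(1) = \top\etest$.
A \emph{law} $s \leq t$ is \emph{valid for} a class of programs if $\sem{\theta(s)} \subseteq \sem{\theta(t)}$ for all substitutions $\theta$ with values in that class.
It is \emph{locally valid} if it is valid for local programs.
We identify $s \leq t$ with the equation $s \cup t = t$.

\begin{example}
The law $x \pll y \leq x;y$ is not valid for plain programs.
If all variables are writable and false, then $(\lnot q?;{+}p) \pll (\lnot p?;{+}q)$ is executable, but the sequential composition of its two threads is not.
The law is locally valid, as we are about to see.
\end{example}

Let \RX{} be the finite set of equations of Table~\ref{tab:rx}.
We write $\RX \vdash s \leq t$ for derivability in equational logic.
Distributivity makes sequential and parallel composition provably monotone.

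\begin{table}[t]
\centering
\begin{tabular}{l@{\qquad}l}
choice & $\cup$ is associative, commutative and idempotent, with unit $0$\\
sequence & $;$ is associative, with unit $1$\\
parallel & $\pll$ is associative and commutative, with unit $1$\\
distribution & $;$ and $\pll$ distribute over $\cup$ and are annihilated by $0$, on both sides\\
unfolding & $x^* = 1 \cup (x;x^*)$ \quad and \quad $x^* = 1 \cup (x^*;x)$\\
reverse exchange & $(x;y) \pll (x';y') \leq (x \pll x');(y \pll y')$
\end{tabular}
\medskip
\caption{The equations \RX.}\label{tab:rx}
\end{table}

\begin{lemma}\label{lem:sound}
The equations of \RX{} are locally valid.
Those other than reverse exchange are valid for plain programs.
\end{lemma}
\begin{proof}
Associativity of $\pll$ holds for all programs by~\cite[Proposition~1]{BHT21}.
Only two further equations need an argument.

For the unit law, $V \run{\pi \pll \top\etest}{R} V'$ holds iff $V \run{\pi}{R_1} V'$ for some $R_1 \subseteq R$.
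By Lemma~\ref{lem:frame}(1) this is equivalent to $V \run{\pi}{R} V'$.

For reverse exchange, take an execution of $(\pi_1;\rho_1) \pll (\pi_2;\rho_2)$ from $V$ to $V'$, with
$V \run{\pi_i}{R_i} U_i \run{\rho_i}{R_i} V_i$.
Let $U$ be the merge of $U_1$ and $U_2$, so that $V \run{\pi_1 \pll \pi_2}{R} U$.
Since $U$ agrees with $U_i$ on $R_i$, Lemma~\ref{lem:frame}(2) lets $\rho_i$ lead from $U$ to a valuation that agrees with $V_i$ on $R_i$.
The merge of these two valuations is $V'$.
Hence $U \run{\rho_1 \pll \rho_2}{R} V'$.
\qed
\end{proof}

A \emph{pomset} is a finite partially ordered set of \emph{events} labelled by program variables, taken up to isomorphism.
The pomset $P \pll Q$ is the disjoint union of $P$ and $Q$.
In $P;Q$, moreover, all events of $P$ precede all events of $Q$.
We write $1$ for the empty pomset and $x$ for a single event labelled $x$, and we view words as linearly ordered pomsets.
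The language $L(t)$ is defined by $L(x)=\{x\}$, $L(0)=\emptyset$ and $L(1)=\{1\}$, by union for $\cup$, elementwise for $;$ and $\pll$, and by $L(t^*) = \bigcup_{n \geq 0} L(t^n)$.

A pomset is \emph{series-parallel} if it is denoted by a term built from variables, $1$, $;$ and $\pll$.
Two such terms denote the same pomset iff they are equal modulo the `sequence' and `parallel' lines of Table~\ref{tab:rx}, and the unit laws are not needed if $1$ occurs in neither~\cite{Gis88}.
We may therefore use series-parallel pomsets as terms.
The relational operations $;$ and $\pll$ distribute over arbitrary unions.
So for every substitution $\theta$ of plain programs,
\begin{equation}\label{eq:union}
\sem{\theta(t)} = \bigcup_{P \in L(t)} \sem{\theta(P)} .
\end{equation}

We say that $Q$ \emph{extends} $P$, written $P \preceq Q$, if some bijection from the events of $P$ to those of $Q$ preserves labels and order.
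Thus $Q$ arises from $P$ by ordering more pairs of events.
The second part of the next lemma is the order dual of a theorem of Gischer~\cite{Gis88}; we include the short proof.

\begin{lemma}\label{lem:derive}
If $Q \in L(t)$ then $\RX \vdash Q \leq t$.
If $P$ and $Q$ are series-parallel and $P \preceq Q$, then $\RX \vdash P \leq Q$.
\end{lemma}
\begin{proof}
The first claim is an induction on $t$, with unfolding in the case of the star.

For the second, note that restrictions of series-parallel pomsets are series-parallel.
Let $I$ be a downward closed set of events of $P$, with complement $J$.
Then $\RX \vdash P \leq P|_I ; P|_J$, by induction on $P$.
For at most one event this is a unit law.
If $P = P_1;P_2$, then $I$ is contained in $P_1$ or contains $P_1$, and we apply the induction hypothesis to $P_1$ or to $P_2$.
If $P = P_1 \pll P_2$, we apply it to both and then use reverse exchange.

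Now identify the events of $P$ and $Q$ and argue by induction on their number.
If there are at least two, then $Q$ is $Q_1 \pll Q_2$ or $Q_1;Q_2$, where $Q_1$ and $Q_2$ have nonempty event sets $I$ and $J$.
In the first case $P = P|_I \pll P|_J$.
In the second case $I$ is downward closed in $P$, so $\RX \vdash P \leq P|_I;P|_J$.
In both cases the induction hypothesis applies to $P|_I \preceq Q_1$ and $P|_J \preceq Q_2$.
\qed
\end{proof}

\section{Characterisation via Generic Programs}\label{sec:char}

To refute laws we turn a series-parallel pomset $P$ into programs that recognise it.
Take a propositional variable $p_{e,f}$ for each pair of events $e \leq f$ of $P$, including $e=f$.
Let $O$ be the set of all these variables, and let $O_e = \{p_{e,f} : e \leq f\}$.
Writing ${+}O_e$ for the sequence of the assignments ${+}p$ with $p \in O_e$, define
\[
\alpha_e = \Big( \lnot p_{e,e} \land \bigwedge_{d<e} p_{d,e} \Big)\etest \; ; \; {+}O_e ,
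\qquad\qquad
\beta_e = \Big( \bigwedge_{d \not< e} \lnot p_{d,d} \Big)? \; ; \; \alpha_e .
\]
Let $\theta_P(x)$ be the union of the $\alpha_e$ over the events $e$ labelled $x$, and let $\theta'_P(x)$ be the union of the corresponding $\beta_e$.
An empty union is $\bot\etest$.
The programs $\theta_P(x)$ are local and the programs $\theta'_P(x)$ are plain.
In this section $W = \mathbb P$, so the threads of a parallel composition receive disjoint sets of variables.
Say that $\pi$ \emph{completes} if $\emptyset \run{\pi}{\mathbb P} O$.

\begin{lemma}\label{lem:generic}
Let $P$ and $Q$ be series-parallel.
\begin{enumerate}
\item Both $\theta_P(P)$ and $\theta'_P(P)$ complete.
\item If $\theta_P(Q)$ completes then $P \preceq Q$.
\item If $\theta'_P(Q)$ completes then $P = Q$.
\end{enumerate}
\end{lemma}
\begin{proof}
In an execution of $\theta_P(Q)$ or $\theta'_P(Q)$ from a valuation $V$, each event $g$ of $Q$ executes the program of some event $\eta(g)$ of $P$ with the same label.
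No variable is ever set to false, so every merge is a union.
Induction on $Q$ therefore gives two facts.
\begin{itemize}
\item[(a)] The event $g$ starts at the valuation $V \cup \bigcup_{g'<g} O_{\eta(g')}$, and the execution ends at $V \cup \bigcup_{g'} O_{\eta(g')}$.
\item[(b)] Incomparable events of $Q$ run with disjoint sets of writable variables.
\end{itemize}

(1) Fix a term for $P$ and a subterm with event set $X$.
Let $F_X$ be the set of variables occurring in the $\alpha_e$ with $e \in X$.
Suppose that $F_X \subseteq R$, that $p_{e,e} \notin V$ for all $e \in X$, and that $p_{d,e} \in V$ whenever $d<e$, $d \notin X$ and $e \in X$.
We claim that under $R$ the subterm leads from $V$ to $V \cup \bigcup_{e \in X} O_e$, with $\eta$ the identity.

This is clear for at most one event.
For $X_1;X_2$, the hypotheses hold for $X_1$ at $V$ and for $X_2$ at the resulting valuation.
For $X_1 \pll X_2$, the sets $F_{X_1}$ and $F_{X_2}$ are disjoint, because $\alpha_e$ and $\alpha_f$ share a variable only when $e$ and $f$ are comparable.
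We split $R$ into $F_{X_1}$ and $R \setminus F_{X_1}$, and the hypotheses hold for both threads at $V$.
This proves the claim, so $\theta_P(P)$ completes.
By~(a), the additional tests of $\theta'_P(P)$ succeed in the same execution.

(2) Only $\alpha_e$ assigns $p_{e,e}$, so $\eta$ is surjective by~(a).
Suppose that $\eta(g) = \eta(g') = e$ with $g \neq g'$.
Both events assign $p_{e,e}$, so they are comparable by~(b).
By~(a), the test of the later one fails.
Hence $\eta$ is bijective.
If $\eta(g) < \eta(g')$, then $g'$ needs $p_{\eta(g),\eta(g')}$ to be true.
Only $g$ assigns this variable, so $g<g'$ by~(a).

(3) The argument for~(2) applies.
Conversely, if $g<g'$, then $p_{\eta(g),\eta(g)}$ is true when $g'$ starts.
The exogenous test of $g'$ then forces $\eta(g)<\eta(g')$.
\qed
\end{proof}

\begin{theorem}\label{thm:char}
Let $s$ and $t$ be terms.
\begin{enumerate}
\item The law $s \leq t$ is locally valid iff every $P \in L(s)$ has an extension in $L(t)$.
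\item It is valid for plain programs iff $L(s) \subseteq L(t)$.
\item Suppose that $s$ and $t$ are built from variables by $;$, $\cup$, $\pll$ and $r \mapsto r;r^*$.
Then $s \leq t$ is valid for all \DlpaPll{} programs iff $L(s) \subseteq L(t)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The conditions in the first two items are sufficient by equation~\eqref{eq:union} and Lemmas~\ref{lem:sound} and~\ref{lem:derive}.
For the terms of the third item, equation~\eqref{eq:union} does not depend on the unit laws and thus holds for arbitrary programs.

Conversely, let the law be valid for the class in question and let $P \in L(s)$.
By Lemma~\ref{lem:generic}, $\theta_P(s)$ and $\theta'_P(s)$ complete.
In the first item it follows that $\theta_P(Q)$ completes for some $Q \in L(t)$, so $P \preceq Q$.
In the other two, $\theta'_P(Q)$ completes for some $Q \in L(t)$, so $P=Q$.
\qed
\end{proof}

The inclusion $L(s) \subseteq L(t)$ is decidable, and it holds iff $s \leq t$ is a theorem of bi-Kleene algebra~\cite{LS14,BPS17}.
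This settles the case of plain programs.
For local programs we obtain the following.

\begin{corollary}\label{cor:starfree}
If $s$ is star-free, then $s \leq t$ is locally valid iff $\RX \vdash s \leq t$.
\end{corollary}
\begin{proof}
By distribution, $s$ is provably equal to the union of the finite set $L(s)$.
Apply Theorem~\ref{thm:char}(1) and Lemmas~\ref{lem:sound} and~\ref{lem:derive}.
\qed
\end{proof}

\section{Undecidability via Queue Machines}\label{sec:undec}

We first work with four program variables $a_0,a_1,b_0,b_1$ and then reduce them to one.
Let $A = a_0 \cup a_1$ and $B = b_0 \cup b_1$.
For a binary word $z$, let $a(z)$ and $b(z)$ be its copies over $\{a_0,a_1\}$ and $\{b_0,b_1\}$.
For a word $w$ over all four letters, let $w|_A$ and $w|_B$ be its projections to these alphabets.
We say that $w$ \emph{catches} a pair $(u,v)$ of binary words if $w|_A$ is a prefix of $a(u)$ and $w|_B$ is a prefix of $b(v)$.

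\subsection{Catching Incorrect Computations}

A \emph{queue machine} $M$ has finitely many states.
Two of them, $\mathsf{acc}$ and $\mathsf{rej}$, are halting, and another one is initial.
The queue initially holds a binary word $z_0$.
A step removes the first bit of the queue.
Depending on this bit and on the state, a transition function selects the next state and a binary word to append.
The run stops in a halting state.
We let the transition function fix the halting states and append nothing there.

Let $H$ be the finite or infinite sequence of bits removed during the run.
We only consider machines whose queue is nonempty until they halt and for which $H$ has no factor $11$.
From a Turing machine one can compute such a queue machine that accepts, rejects or diverges as the Turing machine does on empty input.
It suffices to use the standard simulation, which rotates the current configuration through the queue, and to code the symbols by words $0^k1$ with $k \geq 1$.

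Feed an arbitrary binary word $z = i_1 \cdots i_k$ to the transition function, starting in the initial state.
Let $q(z)$ be the state reached and let $o_1,\ldots,o_k$ be the words appended.
Define
\[
\outp(z) = z_0 \, o_1 \cdots o_k , \qquad
\logw(z) = b(z_0) \, a_{i_1} \, b(o_1) \cdots a_{i_k} \, b(o_k) .
\]
Bits leave the queue in the order in which they entered it.
So if $c$ is a bit and $zc$ is a prefix of $H$, then $zc$ is a prefix of $\outp(z)$.

Let $E_M$ be the union of the three languages
\begin{align*}
E_1 &= \{a_0b_0,\, a_1b_1\}^* \, \{a_0b_1,\, a_1b_0\} ,\\
E_2 &= \{ w \, b_{1-c} : w \, b_c \text{ is a prefix of } \logw(z) \text{ for some } z \} ,\\
E_3 &= \{ b(z) : q(z) = \mathsf{acc} \} .
\end{align*}
They detect, in this order, that two words differ, that the second is not what the machine writes when it reads the first, and that the machine accepts.
The transition function yields finite automata for them.
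We can therefore compute a $\pll$-free term $r_M$ with $L(r_M) = E_M$.
Every word of $E_M$ ends with $b_0$ or $b_1$.

\begin{lemma}\label{lem:catch}
Consider pairs $(u,v)$ of binary words that both end with $11$.
\begin{enumerate}
\item If $M$ does not reject, then every such pair is caught by some $w \in E_M$.
If $M$ accepts, then $w$ can be chosen with both projections of length at most $|H|$.
\item If $M$ rejects, then some such pair is caught by no $w \in E_M$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $z$ be the longest common prefix of $u$, $v$ and $H$.
If $z=H$, then $M$ accepts and $b(z) \in E_3$ catches the pair.
Otherwise $z$ is a proper prefix of $H$.
It is also a proper prefix of $u$ and $v$, because it has no factor $11$.
Let $i$, $j$ and $c$ be the bits that follow $z$ in $u$, $v$ and $H$.

If $i \neq j$, the word of $E_1$ with projections $a(zi)$ and $b(zj)$ catches the pair.
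If $i=j$, then $j = 1-c$.
Since $zc$ is a prefix of $\outp(z)$, the word $\logw(z)$ has a prefix $w\,b_c$ with $w|_B = b(z)$, and $w|_A$ is a prefix of $a(z)$.
Then $w\,b_j \in E_2$ catches the pair.
In both cases the projections have length at most $|z|+1 \leq |H|$.

(2) Take $u = v = \outp(H)\,11$, of which $H$ is a prefix.
Every prefix $z$ of this word is a prefix or a prolongation of $H$.
Hence $q(z) \neq \mathsf{acc}$, and $\outp(z)$ is a prefix of $\outp(H)$.
The former excludes $E_3$, and $u=v$ excludes $E_1$.

Suppose that $w\,b_{1-c} \in E_2$ catches the pair, and let $w|_A = a(z)$.
Then $z$ is a prefix of $u$, and $w\,b_c$ is a prefix of $\logw(z)$.
So $w|_B \, b_c$ is a prefix of $b(\outp(z))$, and thus of $b(v)$.
But $w|_B \, b_{1-c}$ is a prefix of $b(v)$ too, which is impossible.
\qed
\end{proof}

\subsection{Coding by a Single Variable}

Let $[k]$ be the parallel composition of $k$ copies of $x$.
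Define a substitution $h$ of terms for variables by
\begin{align*}
h(a_0) &= [3];[6] , & h(b_0) &= x;x;x;[20];[27];x;x;x ,\\
h(a_1) &= [6];[3] , & h(b_1) &= x;x;x;[27];[20];x;x;x .
\end{align*}
An extension of $h(a(u)) \pll h(b(v))$ may use events of one thread to fill the code of a letter of the other.
The next lemma says that such exchanges never alter the words that are read.

\begin{lemma}\label{lem:code}
Let $u$ and $v$ be binary words, and let $w$ be a word over $\{a_0,a_1,b_0,b_1\}$ that ends with $b_0$ or $b_1$.
If
\[
h(a(u)) \pll h(b(v)) \;\preceq\; h(w);Q
\]
for some pomset $Q$, then $w$ catches $(u,v)$.
\end{lemma}

The proof is in the appendix.
The idea is that the chains $x;x;x$ keep the second thread from running ahead, while the blocks $[20]$ and $[27]$ keep it from falling behind.

\subsection{Incompleteness and Undecidability}

Define
\[
s_0 = (A^*;a_1;a_1) \pll (B^*;b_1;b_1), \qquad t_M = r_M ; (A^* \pll B^*) ,
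\]
and let $S = h(s_0)$ and $T_M = h(t_M)$.
The only variable of $S$ and $T_M$ is $x$, and $S$ does not depend on $M$.

\begin{lemma}\label{lem:reduction}
The law $S \leq T_M$ is locally valid iff $M$ does not reject.
If $M$ accepts, then $\RX \vdash S \leq T_M$.
\end{lemma}
\begin{proof}
The pomsets of $L(s_0)$ are the $a(u) \pll b(v)$ such that $u$ and $v$ end with $11$.

Suppose that $M$ does not reject.
Given such a pomset, Lemma~\ref{lem:catch} provides $w \in E_M$ and words $u',v'$ with $a(u) = w|_A \, a(u')$ and $b(v) = w|_B \, b(v')$.
Then $w;(a(u') \pll b(v'))$ belongs to $L(t_M)$ and extends $a(u) \pll b(v)$.
So $s_0 \leq t_M$ is locally valid by Theorem~\ref{thm:char}.
Its instance $S \leq T_M$ is locally valid because local programs are closed under $;$ and $\pll$.

Suppose that $M$ rejects, and let $(u,v)$ be the pair of Lemma~\ref{lem:catch}(2).
Every member of $L(T_M)$ has the form $h(w);Q$ with $w \in E_M$.
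By Lemma~\ref{lem:code}, none of them extends $h(a(u)) \pll h(b(v)) \in L(S)$.
So the law is not locally valid.

Finally suppose that $M$ accepts, and let $K = |H|$.
After $K$ unfoldings, $A^*;a_1;a_1$ is provably the union of the finitely many terms
\[
C_u = a(u11) \quad (|u|<K), \qquad\qquad C_u = a(u);A^*;a_1;a_1 \quad (|u|=K) .
\]
If $y$ is a prefix of $u11$ of length at most $K$, the two unfolding equations give $C_u \leq a(y);A^*$.
Decompose $B^*;b_1;b_1$ into terms $D_v$ in the same way.
Then $s_0$ is provably the union of the $C_u \pll D_v$.
For each of these, choose $w \in E_M$ that catches $(u11,v11)$ and has projections of length at most $K$.
Reverse exchange and Lemma~\ref{lem:derive} give
\[
C_u \pll D_v \leq (w|_A;A^*) \pll (w|_B;B^*) \leq (w|_A \pll w|_B);(A^* \pll B^*) \leq w;(A^* \pll B^*) \leq t_M .
\]
Hence $\RX \vdash s_0 \leq t_M$, and we apply $h$ to the derivation.
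\qed
\end{proof}

\begin{theorem}\label{thm:main}
Consider the laws $S \leq t$ in the single program variable $x$.
\begin{enumerate}
\item Their local validity is $\Pi^0_1$-complete.
In particular, every recursively enumerable set of locally valid laws omits a locally valid law of this form.
\item Let $\Gamma$ be any set of locally valid laws that contains all laws derivable from \RX.
Then it is undecidable whether $S \leq t$ belongs to $\Gamma$.
\end{enumerate}
\end{theorem}
\begin{proof}
A pomset has finitely many extensions, and membership in $L(t)$ is decidable.
So the condition of Theorem~\ref{thm:char}(1) is $\Pi^0_1$, for arbitrary laws.
Not rejecting is $\Pi^0_1$-hard, and Lemma~\ref{lem:reduction} gives the first claim.

The law $S \leq T_M$ belongs to $\Gamma$ when $M$ accepts and does not when $M$ rejects.
The second claim follows because the accepting and the rejecting Turing machines are recursively inseparable.
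\qed
\end{proof}

Let \emph{Kleene algebra with reverse exchange} be \RX{} together with Kozen's induction axioms
$x;y \leq y \Rightarrow x^*;y \leq y$ and $y;x \leq y \Rightarrow y;x^* \leq y$.
It differs from the concurrent Kleene algebra of~\cite{KBSZ18} only in the direction of one inequality.
The relations denoted by local programs form a model of it, so Theorem~\ref{thm:main} applies.

\begin{corollary}
The equational theory of Kleene algebra with reverse exchange is undecidable and is incomplete for local programs, already in one variable.
\end{corollary}

\begin{remark}
The lower bound does not depend on tests being boolean.
Enlarge the class of local programs by allowing $\varphi\etest$ for every \DlpaPll{} formula $\varphi$.
Such programs $\pi$ still satisfy Lemma~\ref{lem:frame}(2), and $\pi \pll \top\etest$ also satisfies Lemma~\ref{lem:frame}(1).
These two properties are preserved by the program operators and suffice for Lemma~\ref{lem:sound}.
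Hence a law is locally valid iff replacing each variable $x$ by $x \pll 1$ makes it valid for the larger class.
\end{remark}

\subsection{Other Operators of Parallel Composition}

The operator of~\cite{BHT21} was designed so that the outcome of a parallel program does not depend on how its threads are interleaved.
One might hope that another operator with this property has simpler laws.
With four variables we can rule this out.

A $\pll$-free local program is a regular expression over assignments and tests, whose words we call its \emph{computation sequences}.
Let $\otimes$ assign a relation $\sem{\pi_1 \otimes \pi_2}$ to any two such programs, subject to two conditions.
\begin{itemize}
\item[(i)] If $\pi_1$ and $\pi_2$ have no propositional variable in common, then $\sem{\pi_1;\pi_2} \subseteq \sem{\pi_1 \otimes \pi_2}$.
\item[(ii)] If $\modl \, \sem{\pi_1 \otimes \pi_2} \, \modl'$, then $\pi_1$ and $\pi_2$ have computation sequences all of whose interleavings lead from $\modl$ to $\modl'$.
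\end{itemize}

\begin{proposition}
For every such $\otimes$, the law
\[
(A^*;a_1;a_1) \otimes (B^*;b_1;b_1) \;\leq\; r_M;(A \cup B)^*
\]
is valid for $\pll$-free local programs iff $M$ does not reject.
Hence the laws of $\otimes$ for these programs are not recursively enumerable.
\end{proposition}
\begin{proof}
Suppose that $M$ does not reject, and consider an execution of the left-hand side under a substitution $\theta$.
The sequences given by~(ii) are computation sequences of $\theta(a(u))$ and $\theta(b(v))$, for some $u$ and $v$ ending with $11$.
By Lemma~\ref{lem:catch}, some interleaving of $a(u)$ and $b(v)$ has a prefix in $E_M$.
Interleaving the two sequences accordingly gives a computation sequence of the right-hand side with the same initial and final models.

Suppose that $M$ rejects, and let $P = a(u) \pll b(v)$ for the pair of Lemma~\ref{lem:catch}(2).
The programs $\theta_P(a_i)$ share no variable with the programs $\theta_P(b_j)$.
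The program $\theta_P(a(u);b(v))$ completes because $P \preceq a(u);b(v)$, so the left-hand side completes by~(i).
If the right-hand side completed, Lemma~\ref{lem:generic} would give an interleaving of $a(u)$ and $b(v)$ with a prefix in $E_M$.
This prefix would catch $(u,v)$.
\qed
\end{proof}

\section{Decidability via Monadic Second-Order Logic}\label{sec:dec}

The term $S$ contains just one parallel composition with a star in both arguments.
The lower bound cannot do without it.

\begin{theorem}\label{thm:dec}
Local validity is decidable for the laws $s \leq t$ such that, in every subterm $s_1 \pll s_2$ of $s$, at least one of $s_1$ and $s_2$ is star-free.
\end{theorem}
\begin{proof}
We express the condition of Theorem~\ref{thm:char}(1) in monadic second-order logic (MSO).
The MSO theory of series-parallel pomsets over a finite alphabet is decidable.
Indeed, the events are leaves of a syntax tree, and $e<f$ holds iff their lowest common ancestor is a sequential composition with $e$ on the left.
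The MSO theory of finite labelled binary trees is decidable~\cite{TW68}.

For every term $r$ we construct a formula $\psi_r(X)$ saying that the restriction of a pomset to $X$ lies in $L(r)$; compare~\cite{Kus03}.
Only the star needs comment.
The formula $\psi_{r^*}(X)$ asks for a set $Y \subseteq X$ all of whose events are comparable with all events of $X \setminus Y$.
Then $X$ is a sequential composition of nonempty blocks that lie alternately inside and outside $Y$.
Two events are in the same block iff they are on the same side and no event of the other side lies between them.
The formula requires $\psi_r(Z)$ for every block $Z$.

It remains to quantify over the extensions of a pomset $P \in L(s)$.
Let $s$ have $k$ occurrences of variables.
Fix a way of generating $P$ from $s$, so that each event stems from one occurrence.
Suppose that some event from occurrence $o$ is incomparable with some event from occurrence $o'$.
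Then $o$ and $o'$ lie in different arguments of a subterm $s_1 \pll s_2$.
If $o'$ lies in a star-free argument, each execution of this subterm produces at most one event from $o'$.
Each event from $o$ is then incomparable with at most one event from $o'$.
Otherwise the same holds with $o$ and $o'$ exchanged.

Consequently, let $N$ be any set of incomparable pairs $(e,f)$ with $e$ from $o$ and $f$ from $o'$, and let $X$ and $Y$ be its two projections.
Then $N$ is the set of all incomparable pairs in $X \times Y$.
So the order of every extension of $P$ has the form
\[
e <' f \quad\text{iff}\quad e<f, \text{ or $e$ and $f$ are incomparable and } (e,f) \in \textstyle\bigcup_{i \leq k^2} X_i \times Y_i .
\]
The law is therefore locally valid iff all series-parallel pomsets satisfy the following sentence.
If $\psi_s$ holds of the set of all events, then there are sets $X_i,Y_i$ such that $<'$ is a strict partial order and $\psi_t$, with $<'$ in place of $<$, holds of the set of all events.
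\qed
\end{proof}

\section{Discussion and Conclusion}\label{sec:conclusion}

The laws of parallel composition in~\cite{BHT21} extend to a complete calculus for plain programs, and to no effective complete calculus for local programs.
Exogenous tests let a thread observe that its sibling has not yet acted, which makes the partial order of an execution visible.
Endogenous tests hide it.
Every interleaving then reproduces a parallel execution, and the laws that result from this cannot be enumerated.

Reverse exchange for relations on separable states is due to Dang and M\"oller~\cite{DM14}, who use it to derive concurrency and frame rules.
Lemma~\ref{lem:sound} is its counterpart for \DlpaPll.
Corollary~\ref{cor:starfree} and Theorem~\ref{thm:main} show that it accounts for all laws of local programs with a star-free left-hand side, and that no effective addition accounts for the rest.
The generic programs of Section~\ref{sec:char} combine two familiar devices: substitutions that identify a pomset, as used for shuffle by Bloom and \'Esik~\cite{BE96}, and the representation of dependence by shared resources, as in trace theory~\cite{DR95}.

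The closest lower bounds concern commutation.
The undecidability of inclusion for two-tape automata~\cite{FR68}, together with Theorem~\ref{thm:char}, already gives the undecidability of local validity in several variables.
Kuznetsov~\cite{Kuz23} and Azevedo de Amorim, Zhang and Gaboardi~\cite{AZG25} proved that Kleene algebra with commutativity conditions is undecidable, and Xu et al.~\cite{XZKW26} investigate which conditions keep it decidable.
From~\cite{Kuz23,AZG25} we took the use of inseparability, and from~\cite{AZG25} the idea that unfolding suffices for accepting computations.
Those results need hypotheses about which letters commute, and they have no analogue over one letter.
Theorem~\ref{thm:main} needs no hypotheses about individual programs and only one letter.
To our knowledge the code of Lemma~\ref{lem:code}, which makes this possible, is new.

We have not determined the complexity of the fragment of Theorem~\ref{thm:dec}.
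For programs that change permissions, our characterisation is limited to the terms of Theorem~\ref{thm:char}(3).

\appendix
\section{Appendix: Correctness of the One-Variable Code}

\begin{proof}[of Lemma~\ref{lem:code}]
Identify the events of $P = h(a(u)) \pll h(b(v))$ with those of its extension $h(w);Q$.
Call $h(a(u))$ the \emph{left} thread and $h(b(v))$ the \emph{right} thread.
Each thread is a sequential composition of antichains, which we call its \emph{levels}.
A \emph{boundary} of a thread is the total size of an initial sequence of its levels.
We use two facts about them.
\begin{itemize}
\item The left thread has levels of size $3$ or $6$, so its boundaries are multiples of $3$.
\item Each letter of the right thread has $53$ events.
Every integer between $0$ and the size of this thread that lies within distance $3$ of a multiple of $53$ is a boundary.
\end{itemize}

The pomset $h(w)$ is also a sequence of antichains, which we call \emph{rounds}.
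A round is an $A$-round or a $B$-round according to the letter of $w$ it comes from.
The events of any initial sequence of rounds are downward closed in $P$.
The number of them that belong to a thread is the current \emph{position} of that thread.
A round is an antichain of $P$, so it takes events from at most one level of each thread.
If it takes events from a level, then all earlier levels of that thread have been used up and no later level has been touched.
Hence no boundary lies strictly between the positions of a thread before and after a round.

At any moment between rounds, let $n_A$ and $n_B$ be the total sizes of the past $A$-rounds and $B$-rounds.
The positions of the left and the right thread are then $n_A - \delta$ and $n_B + \delta$ for some integer $\delta$.
Initially $\delta=0$.
A $B$-round cannot increase $\delta$.
An $A$-round increases $\delta$ by the number of events that it takes from the right thread.
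During an $A$-round, $n_B$ is a multiple of $53$.
Therefore
\begin{equation}\label{eq:nojump}
\text{no $A$-round takes $\delta$ from below $c$ to above $c$, for any integer $c$ with $|c| \leq 3$.}
\end{equation}
A \emph{checkpoint} is the moment between the two rounds of a letter $a_0$ or $a_1$ of $w$.

\paragraph{Step 1. If $|\delta| \leq 2$ at a checkpoint, then $\delta = 0$ and $n_A$ is a boundary of the left thread.}
Apply~\eqref{eq:nojump} with $c = \delta-1$ and $c = \delta+1$.
Each of the two adjacent rounds takes at most one event from the right thread.
So one of them takes at least $2$ events from the left thread, and the other at least $5$.
These events do not fit into one level.
Hence the position $n_A - \delta$ at the checkpoint is a boundary.
Both this position and $n_A$ are multiples of $3$, so $\delta=0$.

\paragraph{Step 2. During each letter $b_0$ or $b_1$ of $w$ we have $\delta \leq 1$, and $\delta \leq -2$ if $\delta \neq 0$ at some earlier checkpoint.}
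From the start or from a checkpoint, at most two $A$-rounds pass until the next checkpoint.
If $\delta \leq 0$ at the beginning of such a period, then $\delta \leq 2$ at its end by~\eqref{eq:nojump}, and so $\delta \leq 0$ by Step~1.
Thus every checkpoint has $\delta=0$ or $\delta \leq -3$.
Likewise, if $\delta \leq -3$ at a checkpoint, then $\delta \leq -1$ at the next one, and so again $\delta \leq -3$.
During a letter $b_0$ or $b_1$, at most one $A$-round has passed since the last checkpoint or the start.
One more application of~\eqref{eq:nojump} gives the claim.

\paragraph{Step 3. The word $w|_B$ is a prefix of $b(v)$.}
Let $j \geq 1$ be the length of $w|_B$.
Call a round or a level \emph{wide} if its size is $20$ or $27$.
A round takes at most $6$ events from the left thread.
So each of the $2j$ wide rounds takes at least $14$ events from a level of the right thread, and this level is wide.
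Since $14+14>27$, these levels are distinct, and they are used in their order.

After the last wide round we have $n_B = 53j-3$.
By Step~2 the position of the right thread is then at most $53j-2$.
The $2j$ wide levels in question thus lie within the first $j$ letters of $b(v)$.
It follows that $|v| \geq j$ and that the $i$th wide round uses the $i$th wide level, for all $i \leq 2j$.
A round of size $27$ takes at least $21$ events from its level, which therefore has size $27$.
The place of this level within a letter distinguishes $b_0$ from $b_1$, and the claim follows.

\paragraph{Step 4. The word $w|_A$ is a prefix of $a(u)$.}
The last letter of $w$ is $b_0$ or $b_1$.
Consider the moment between its two wide rounds.
By Step~3 the right thread then stands at the boundary between the two wide levels of its $j$th letter, and this boundary equals $n_B$.
So $\delta=0$ at that moment.
By Step~2, $\delta=0$ at every checkpoint.

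By Step~1, the left thread has the boundary $9(i-1)+3$ if the $i$th letter of $w|_A$ is $a_0$, and the boundary $9(i-1)+6$ if that letter is $a_1$.
In either case $a(u)$ has an $i$th letter, and it is the same letter.
Hence $w$ catches $(u,v)$.
\qed
\end{proof}

\end{document}
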